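# Testing Forecasters Without Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract**

To pass a statistical test, a forecaster may have to give away the knowledge he hopes to sell. This paper determines when that can be avoided. Outcomes belong to a finite set and are public, the parties may exchange arbitrary discrete messages, and neither party is computationally limited. A test is *confidential* if its record can be simulated from the data alone.

We characterize the paradigms that admit tests which, up to arbitrarily small errors, accept true experts, resist manipulation and are confidential. They are exactly those that admit a *quiz*: a random list of questions about future data, common to all theories, that every expert answers with near certainty and some Bayesian observer cannot. No paradigm with convex closure qualifies. For paradigms that confine one-step forecasts to a finite set, the criterion is geometric, and we compute the exact asymptotic amount of information that bounded tests must disclose per unit of evidence.

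## 1 Introduction

A buyer of forecasts wants proof that the seller is competent. The seller wants to supply that proof and still have something to sell. This is Arrow's (1962) paradox of information, and it is acute for probabilistic forecasts. The tests that screen out uninformed forecasters typically ask for a complete theory, or for a long run of its predictions.

Pomatto (2017, 2021) determined when screening is possible. Suppose the law of the data belongs to a set $\Lambda$, called a *paradigm*. Then $\Lambda$ is testable if and only if a Bayesian observer with a suitable prior predicts very differently from every law in $\Lambda$. He also pointed out that the cost of revealing a theory can keep a true expert from taking a test, and for this reason studied tests that use only forecasts made along the realized path. Such forecasts can still reveal a great deal. This paper asks whether an expert can establish his competence while teaching the tester nothing beyond what the data teach.

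We allow any conversation between tester and forecaster, interleaved with the arrival of the data. We call a paradigm *confidentially testable* if there are tests that accept true experts, cannot be manipulated, and leave a record that could have been fabricated from the data observed during the test. All three requirements must hold up to an arbitrarily small error.

A quiz is one way to meet them. The forecaster is asked questions whose answers will be settled by the data, such as the rounded frequency of rain over the next decade. If he is always right, then in hindsight he has said nothing new. Quizzes look like a very special device. They demand near certainty, and the questions cannot be tailored to the forecaster's theory. A general test can instead accumulate evidence from many weak, noisy and overlapping hints.

The main result, Theorem 1, is that this additional freedom makes no further paradigm confidentially testable. For an arbitrary paradigm, confidential testing is possible if and only if there are random quizzes that every expert passes and some Bayesian observer fails. The loss in converting a test into a quiz does not depend on the length of the test.

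The result separates confidentiality from both testability and identification. The stationary ergodic laws are testable and identifiable, but they cannot be tested confidentially. The same holds for every testable and identifiable paradigm with convex closure. In the other direction, some paradigms that are far from identifiable can be tested confidentially.

We then give a complete analysis of paradigms that require each one-step forecast to lie in a finite set $C$. All of them are testable when $C$ has at least two elements. Theorem 2 shows that confidential testing is possible exactly when some face of the convex hull of $C$ splits into forecasts that contradict each other with certainty. Theorem 3 finds the exact asymptotic exchange rate between disclosure and evidence for bounded tests. For instance, suppose an expert knows each day which side of a coin is favored 51 to 49, where the favored side may depend on the past in any way. In the worst case he must disclose 2,499 bits for each bit of evidence that he is an expert, and this rate can be approached.

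### 1.1 Related Literature

The manipulability of forecast tests was discovered by Foster and Vohra (1998) and generalized by Sandroni (2003) and Shmaya (2008). Restricted classes of laws are studied by Olszewski and Sandroni (2009), Al-Najjar, Sandroni, Smorodinsky and Weinstein (2010), and Sandroni and Shmaya (2014). The closest work is Pomatto's, whose results we cite by their numbers in the 2017 version. These papers do not bound what the tester learns. Hörner and Skrzypacz (2016) study how a seller should release information gradually in exchange for payments.

Our definition of disclosure follows the simulation approach to zero knowledge of Goldwasser, Micali and Rackoff (1989). Canonne, Polgar, Singh, Thyagarajan and Yang (2026) develop zero-knowledge proofs for properties of a distribution that the verifier can sample. Here the claim to be proved is knowledge of a process, and the prover sees all the data.

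Quizzes are a sequential and approximate counterpart of the common information of Gács and Körner (1973); see also Witsenhausen (1975). A quiz with a single question resembles a replicable statistic in the sense of Impagliazzo, Lei, Pitassi and Sorrell (2022). For a test with a single message, one can pass from a simulator to a quiz by correlated sampling, as in Kalavasis, Karbasi, Moran and Velegkas (2023). Applied message by message, that argument has an error that can grow with the length of the conversation. Our proof instead combines recursive sparse cuts (Kannan, Vempala and Vetta, 2004), a Cheeger-type argument, and estimates in the spirit of the Hellinger process (Jacod and Shiryaev, 2003).

The constant in Theorem 3 is built from the strong data processing constant of Ahlswede and Gács (1976); see Anantharam, Gohari, Kamath and Nair (2013). A related trade-off, for authentication with a known i.i.d. source, appears in Willems and Ignatenko (2012).

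## 2 Basic Definitions

Let $X$ be a finite set of outcomes and $\Omega=X^\infty$ the set of paths. We write $\omega^t$ for the first $t$ outcomes of $\omega$, and identify a finite history with the set of paths extending it. The set $\Delta(\Omega)$ of laws carries the weak* topology, and $\|P-Q\|=\sup_E|P(E)-Q(E)|$.

A *paradigm* is a nonempty measurable set $\Lambda\subseteq\Delta(\Omega)$. The set of finitely supported priors on $\Lambda$ is $\Delta_o(\Lambda)$. An observer with prior $\mu$ predicts according to $Q_\mu=\int P\,d\mu(P)$.

### 2.1 Interactive Tests

**Definition 1** *A* test *is a rooted tree with four kinds of positions. At a* tester's position *the tester announces a bit, with probabilities specified by the test. At a* forecaster's position *the forecaster announces a bit. At a* Nature's position *the next outcome is revealed to both. A* terminal position *is labeled accept or reject. The test is* bounded *if the tree is finite.*

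A play that never ends does not count as acceptance. Any exchange of messages from countable sets can be encoded in this form. In particular, a nonrandomized finite test in Pomatto's sense can be run by having the forecaster name the finite set of histories on which his law would be accepted.

For a position $u$, let $h(u)$ be the history revealed on the way to $u$. The *date* of $u$ is the length of $h(u)$. Its *depth* counts all preceding moves.

A *strategy* $\sigma$ gives the probability of announcing 1 at each forecaster's position. Let $K_\sigma(u)$ be the product of the probabilities of all bits leading to $u$. Given $\omega$, the *record* of the test has distribution $K_\sigma(\cdot|\omega)$. This distribution gives mass $K_\sigma(c)$ to each terminal position $c$ such that $h(c)$ is a prefix of $\omega$, and the remaining mass to a single point $\infty$.

### 2.2 Disclosure

**Definition 2** *A* simulator *is a function $S\ge0$ on terminal positions such that, for every $\omega$, the sum of $S(c)$ over those $c$ with $h(c)$ a prefix of $\omega$ is at most 1.*

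A simulator defines a distribution $S(\cdot|\omega)$ in the same way as a strategy. It knows nothing about the law, but it has hindsight: the probability of a record may depend on all the data up to the end of that record. The *disclosure* of $\sigma$ under $P$, relative to $S$, is

$$\int\|K_\sigma(\cdot|\omega)-S(\cdot|\omega)\|\,dP(\omega).$$

Suppose a single simulator keeps this quantity below $\varepsilon$ for every expert. Consider a tester with any prior and any later decision to make, with a payoff in $[0,1]$ that depends on the law and the path. Replacing the real record by a simulated one costs her at most $\varepsilon$.

### 2.3 Confidentially Testable Paradigms

**Definition 3** *A paradigm $\Lambda$ is* confidentially testable *if for every $\varepsilon>0$ there are a test, strategies $(\sigma_P)_{P\in\Lambda}$ and a simulator $S$ such that:*

1. *For every $P\in\Lambda$, the strategy $\sigma_P$ is accepted with probability at least $1-\varepsilon$ under $P$;*
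2. *For every strategy $\sigma$ there is a $P\in\Lambda$ under which $\sigma$ is accepted with probability at most $\varepsilon$; and*
3. *For every $P\in\Lambda$, the disclosure of $\sigma_P$ under $P$, relative to $S$, is at most $\varepsilon$.*

The first two conditions are the usual ones: the test accepts the truth and is $\varepsilon$-nonmanipulable. We write $K_P$ for $K_{\sigma_P}$.

## 3 Characterization

A *stopping rule* is a set $W$ of finite histories, none of which is a proper prefix of another. Let $M$ be a finite set of answers.

**Definition 4** *A* quiz *on $(W,M)$ is a map $a$ that assigns to each $w\in W$ correct answers $a_0(w),\dots,a_{|w|-1}(w)\in M$. A* guessing rule *is a map $g$ from histories to $M$. It* solves *$w$ if $g(w^t)=a_t(w)$ for all $t<|w|$. The* value *of the quiz under a law $P$ is*

$$v(P,a)=\max_g\ P(\{w\in W: g\text{ solves }w\}).$$

The answer $a_t$ is due at date $t$, and all answers are graded when the history reaches $W$. The value is the chance of a perfect score for someone who knows $P$. Quizzes on $(W,M)$ and guessing rules form compact metrizable product spaces. The probability above is jointly continuous in $(a,g)$, so the maximum is attained and $v(P,\cdot)$ is continuous.

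**Theorem 1** *For any paradigm $\Lambda$, the following are equivalent.*

1. *$\Lambda$ is confidentially testable.*
2. *For every $\varepsilon>0$ there are $\mu\in\Delta_o(\Lambda)$ and $(W,M)$ such that, for every $\nu\in\Delta_o(\Lambda)$, some quiz $a$ on $(W,M)$ satisfies*
$$v(Q_\mu,a)\le\varepsilon\quad\text{and}\quad\sum_P\nu(P)\,v(P,a)\ge1-\varepsilon.$$
3. *For every $\varepsilon>0$ there are $\mu\in\Delta_o(\Lambda)$, $(W,M)$, and a probability measure $\lambda$ on the quizzes with $v(Q_\mu,a)\le\varepsilon$, such that*
$$\int v(P,a)\,d\lambda(a)\ge1-\varepsilon\quad\text{for all }P\in\Lambda.$$

In Pomatto's characterization, each theory chooses its own event on which to disagree with the observer, and this choice is what reveals the theory. In Theorem 1 the questions are drawn without reference to the theory, and every theory must take a nearly certain stand on them.

The test built from condition 3 requires no messages from the tester, so she cannot extract information by departing from her role. The proof is also quantitative. A test that meets Definition 3 with error $\delta$ yields condition 3 with $\varepsilon=O(\delta^{1/12}\log(1/\delta))$, where the constant is universal.

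**Example 1** *(Independent trials)* Let $X=\{0,1\}$ and let $f_n$ be the frequency of 1 in the first $n$ periods. Let $\Lambda$ be a set of product laws among which $\lim_nE_P[f_n]$ takes infinitely many values. Choose $J$ laws with distinct limits, and an integer $L$ such that these limits are more than $3/L$ apart. Let $\mu$ be uniform on the $J$ laws.

Take $W=X^n$, draw $\xi$ uniformly from $[0,1]$, and ask the single question $a_0=\lfloor Lf_n+\xi\rfloor$. An expert who answers $\lfloor LE_P[f_n]+\xi\rfloor$ errs with probability at most $L/(2\sqrt n)$. For large $n$, Chebyshev's inequality gives $v(Q_\mu,a)\le1/J+L^2/(4n)$. So $\Lambda$ is confidentially testable.

This covers the i.i.d. paradigm. It also covers the class of all product laws with biases in $\{1/3,2/3\}$, where the data cannot identify the law.

The difficult part of Theorem 1 is to extract a quiz from an arbitrary test. We build the quiz greedily. At each date we keep asking yes-or-no questions for which the observer considers "yes" the less likely answer, and on which experts err rarely compared with how often the answer is "yes." If the observer is likely to fail the resulting quiz, we are done.

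Otherwise there is a substantial set of paths on which the supply of such questions runs out. On those paths, anything the experts can predict accurately can also be predicted by an observer who has guessed the earlier answers. Confidentiality says that experts predict the simulator's behavior accurately. Hence the observer can imitate the simulator in real time, which contradicts nonmanipulability.

## 4 Testing and Identification

**Corollary 1** *Every confidentially testable paradigm is testable. If the closure of $\Lambda$ is convex, then $\Lambda$ is not confidentially testable.*

The stationary ergodic laws are dense in the convex set of stationary laws (Parthasarathy, 1961). For $|X|\ge2$ they form an infinite identifiable paradigm, which is testable by Pomatto's Remark 1. By Corollary 1 they cannot be tested confidentially. Together with Example 1, this shows that identifiability is neither necessary nor sufficient.

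The corollary also applies to the paradigms $\{P:\|P-Q\|>1-\varepsilon\}$ of Pomatto's Theorem 6. These contain every finitely supported law that avoids the atoms of $Q$, so they are dense in $\Delta(\Omega)$.

## 5 Restrictions on One-Step Forecasts

Let $C\subseteq\Delta(X)$ be finite, with at least two elements. Let $\Lambda_C$ be the set of laws generated by forecasting rules with values in $C$. The forecast may depend on the history in any way.

The paradigm $\Lambda_C$ is compact and testable. Indeed, take $q\in\operatorname{co}C\setminus C$. The i.i.d. law with marginal $q$ is a mixture of laws in $\Lambda_C$. Its Hellinger affinity with each law in $\Lambda_C$ decays geometrically, so it is singular to all of them and Pomatto's Theorem 1 applies.

### 5.1 A Geometric Criterion

**Definition 5** *A face $F$ of the polytope $\operatorname{co}C$, possibly the whole polytope, is* split *if there is a set $A\subseteq X$ such that $\{p(A):p\in C\cap F\}=\{0,1\}$.*

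For $\rho\in\Delta(C)$, draw a forecast $\theta$ from $\rho$ and then an outcome $Y$ from $\theta$. With $I$ denoting mutual information, define

$$\eta(\rho)=\sup_U\frac{I(U;Y)}{I(U;\theta)},\qquad \eta(C)=\sup_{q\in\operatorname{co}C}\ \inf_{\rho\text{ with mean }q}\eta(\rho).$$

The first supremum is over finite-valued $U$ that are independent of $Y$ given $\theta$ and satisfy $I(U;\theta)>0$. It is 0 if there is no such $U$. Data processing gives $\eta(C)\le1$. Taking $q\notin C$ and $U=\theta$ gives $\eta(C)>0$.

**Theorem 2** *For finite $C$ with at least two elements, the following are equivalent:*

1. *$\Lambda_C$ is confidentially testable;*
2. *Some face of $\operatorname{co}C$ is split;*
3. *$\eta(C)=1$.*

With two outcomes, the only such paradigm that qualifies is the class of deterministic laws. With three outcomes $x,y,z$, the set $C=\{\delta_x,\delta_y,p\}$ qualifies when $p$ is uniform on $\{x,y,z\}$, but not when $p$ is uniform on $\{x,y\}$.

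### 5.2 The Price of Evidence

When disclosure is unavoidable, we can measure it in units of information. The *leakage* of a bounded test with expert strategies $(\sigma_P)$ is

$$\inf_S\ \sup_{P\in\Lambda_C}\int \mathrm{KL}\big(K_P(\cdot|\omega)\,\big\|\,S(\cdot|\omega)\big)\,dP(\omega),$$

where KL is relative entropy. For every prior, leakage bounds the mutual information between the law and the record, given the data.

Let $\mathcal L(\alpha,\beta)$ be the infimum of leakage over bounded, $\beta$-nonmanipulable tests and expert strategies that are accepted with probability at least $1-\alpha$. We think of $\log(1/\beta)$ as the evidence supplied by passing.

**Theorem 3** *Let $C$ be finite with at least two elements, and let $\kappa=1/\eta(C)-1$. For all $\alpha,\beta\in(0,1)$,*

$$\mathcal L(\alpha,\beta)\ge\kappa\big[(1-\alpha)\log(1/\beta)-\log2\big].$$

*Moreover, for every $\alpha\in(0,1)$,*

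$$\lim_{\beta\to0}\frac{\mathcal L(\alpha,\beta)}{\log(1/\beta)}=(1-\alpha)\,\kappa.$$

Thus $\kappa$ is the price of evidence. By Theorem 2, it is zero exactly when a face is split.

**Example 2** *(A small edge)* Let $X=\{0,1\}$ and let $C$ consist of the biases $(1\pm r)/2$, where $0<r<1$. Then $\eta(\rho)\le r^2$, with equality for uniform $\rho$ (Ahlswede and Gács, 1976). Hence

$$\kappa=\frac{1-r^2}{r^2}.$$

The price is 2,499 for biases $0.49$ and $0.51$, and 8 for biases $1/3$ and $2/3$. The latter paradigm differs from the one in Example 1 only in letting the bias respond to past outcomes.

## 6 Discussion and Extensions

### 6.1 Private Data

The assumption that the data are public is essential. Suppose that $Q_\mu$ is at distance at least $1-\varepsilon$ from every law in $\Lambda$ on the first $n$ periods, and that only the tester sees the data. She can shuffle the true history with $J-1$ independent draws from $Q_\mu$ and ask which one is real.

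An expert errs with probability at most $J\varepsilon$, while under $Q_\mu$ any forecaster succeeds with probability $1/J$. A correct answer tells the tester only what she already knows. This is the idea of the graph non-isomorphism protocol of Goldreich, Micali and Wigderson (1991). It is unavailable for weather, prices or elections.

### 6.2 Scope

Our notion of confidentiality protects all information about the law, from a tester with unlimited computing power. An expert who wants to protect only some features of the law, or who can rely on cryptography or a trusted intermediary, faces a weaker constraint. Theorem 1 places no restriction on the paradigm. Theorems 2 and 3 are proved only for finite $C$.

## A Appendix

### A.1 Preliminaries

We use the following case of Fan's (1953) minimax theorem. If $f(x,y)$ is affine in each variable on a product of convex sets, the first set is compact Hausdorff, and $f$ is continuous in $x$, then $\max_x\inf_yf=\inf_y\max_xf$.

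We also use Kuhn's observation that a mixture of strategies has the same probabilities $K(u)$ as some single strategy. That strategy is obtained by conditioning on reaching each position.

The next lemma lets us compare conversations without any loss from their length. For $s,z\in[0,1]$ let

$$H^2(s,z)=1-\sqrt{sz}-\sqrt{(1-s)(1-z)}.$$

Then $H$ is a metric bounded by 1, and $H(s,z)$ increases as $s$ moves away from $z$.

Consider a finite binary tree. A *rule* $S$ gives a probability $s_u$ of moving to child 1 at each internal node $u$. We also write $S$ for the induced law on leaves.

Fix a reference rule $Z$. Draw a leaf from $S$. At each node $u$ on the way, independently ring an *alarm* with probability $H^2(s_u,z_u)$, and give it the sign of $s_u-z_u$. Let $\Phi_{u,\pm}(S)$ be the probability that the first alarm rings at $u$ with the given sign. Let $D(S,Z)=\sum_{u,\pm}\Phi_{u,\pm}(S)$ be the probability that some alarm rings.

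**Lemma 1** *For all rules $S,S',Z$:*

*(a) $D(S,Z)\le2\|S-Z\|$.*

*(b) $\|S-Z\|\le5\sqrt{D(S,Z)}$.*

*(c) $\sum_{u,\pm}|\Phi_{u,\pm}(S)-\Phi_{u,\pm}(S')|\le11\sqrt{\|S-S'\|}$, where both terms use the reference $Z$.*

**Proof.** Write $H_u=H(s_u,z_u)$, and let $\Pi_u$ be the product of $1-H_{u'}^2$ over the strict predecessors $u'$ of $u$. With $\Pi$ its value at the leaf, $D=D(S,Z)=E_S[1-\Pi]$.

(a) Let $G$ be the rule whose transition probabilities are the normalized geometric means of those of $S$ and $Z$, chosen arbitrarily where $H_u=1$. On leaves, $G\Pi=\sqrt{SZ}$, so $G\ge\min(S,Z)$. Therefore

$$D\le\|S-Z\|+E_G[1-\Pi]=\|S-Z\|+1-\sum\sqrt{SZ}\le2\|S-Z\|.$$

(b) Let $\ell_u$ be the square root of the ratio of the $Z$-probability to the $S$-probability of reaching $u$. Let $u^+$ be the next node under $S$. Then $E[\ell_{u^+}|u]=(1-H_u^2)\ell_u$ and $E[\ell_{u^+}^2|u]\le\ell_u^2$. Since $2\ell-(1-\ell)^2\le3$ for every $\ell$,

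$$E[\Pi_{u^+}(1-\ell_{u^+})^2\,|\,u]\le\Pi_u(1-H_u^2)\big[(1-\ell_u)^2+2H_u^2\ell_u\big]\le\Pi_u(1-\ell_u)^2+3\Pi_uH_u^2.$$

Summing along the path gives $E_S[\Pi(1-\ell)^2]\le3D$ at the leaves. Hence

$$\|S-Z\|=E_S[(1-\ell^2)_+]\le D+2E_S[\Pi\,|1-\ell|]\le D+2\sqrt{3D}\le5\sqrt D.$$

(c) Let $d=\|S-S'\|$, $H'_u=H(s'_u,z_u)$ and $J_u=H(s_u,s'_u)$. Draw a leaf from $S$. At each node use one uniform variable to ring both the alarm of $S$ and the alarm of $S'$. Independently, ring a third alarm with probability $J_u^2$.

Call it a mismatch if exactly one of the first two alarms rings, or if both ring with different signs. When $s_u$ and $s'_u$ lie on the same side of $z_u$, a mismatch has probability $|H_u^2-H_u'^2|$. Otherwise it has probability $\max(H_u,H'_u)^2$, and $\max(H_u,H'_u)\le J_u$. In both cases the probability is at most $J_u(H_u+H'_u)$.

Let $\sum^*$ run over the nodes of the path up to and including the first at which any of the three alarms rings. Then $E\sum^*H_u^2\le1$ and $E\sum^*H_u'^2\le1$. By (a), $E\sum^*J_u^2\le D(S,S')\le2d$.

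The first signed alarms of $S$ and $S'$ can differ only if that first node has a mismatch or a third alarm. By Cauchy–Schwarz, this has probability at most $3\sqrt{2d}$. Drawing the leaf from $S'$ instead changes the law of the first signed alarm of $S'$ by at most $d$. So the sum in (c) is at most $2(3\sqrt{2d}+d)\le11\sqrt d$. ∎

### A.2 Proof of Theorem 1

**1 implies 2.** Take a test, strategies and a simulator satisfying Definition 3 with a small error $\delta$. Fix an integer $k\ge1$ and a number $\varphi\in(0,1]$, to be chosen at the end.

*Step 1: The stopping rule.* Let $o_P(\omega)$ be the sum of $\min\{K_P(c),S(c)\}$ over the accepting positions $c$ with $h(c)$ a prefix of $\omega$. Conditions 1 and 3 of Definition 3 give $E_P[1-o_P]\le2\delta$.

For a history $w$, let $\Gamma_w$ be the finite set of accepting positions $c$ of depth at most $|w|$ such that $h(c)$ is a prefix of $w$. Let $W$ consist of the minimal histories with $S(\Gamma_w)>1-\sqrt\delta$. If $\omega$ has no prefix in $W$, then $o_P(\omega)\le1-\sqrt\delta$.

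For $w\in W$, let $S_w$ be $S$ restricted to $\Gamma_w$ and normalized, and put

$$d_P(w)=1-\sum_{c\in\Gamma_w}\min\{K_P(c),S_w(c)\}.$$

For every $\omega$ extending $w$ we have $d_P(w)\le1-o_P(\omega)+\sqrt\delta$. It follows that, for all $P\in\Lambda$,

$$P(W)\ge1-2\sqrt\delta\qquad\text{and}\qquad\sum_{w\in W}P(w)\,d_P(w)\le3\sqrt\delta.\tag{1}$$

*Step 2: The observer.* Pure strategies form a compact metrizable space, and so do their mixtures $\zeta$. The function $\sum_wQ_\mu(w)K_\zeta(\Gamma_w)$ is affine in $\zeta$ and in $\mu\in\Delta_o(\Lambda)$. It is continuous in $\zeta$, and it is at most the probability of acceptance. By nonmanipulability and Fan's theorem, there is a $\mu\in\Delta_o(\Lambda)$ such that $Q=Q_\mu$ satisfies

$$\sum_{w\in W}Q(w)K_\zeta(\Gamma_w)\le2\delta\quad\text{for all }\zeta.\tag{2}$$

Choose a finite $W_0\subseteq W$ with $Q(W\setminus W_0)\le\delta$. Let $M$ be the set of subsets of $W_0$.

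Now let $\nu\in\Delta_o(\Lambda)$ be given. Put $\bar\nu=(\mu+\nu)/2$ and $R=Q_{\bar\nu}$, so that $Q\le2R$ and $Q_\nu\le2R$. Choose a finite $W_1$ with $W_0\subseteq W_1\subseteq W$ and $R(W\setminus W_1)\le\delta$.

*Step 3: The quiz.* For $A\subseteq G\subseteq W_1$ define

$$\operatorname{cost}(A,G)=\sum_P\bar\nu(P)\min\{P(A),P(G\setminus A)\}.$$

We construct partitions $\mathcal G_t$ of $\{w\in W_1:|w|>t\}$ into *cells*, each carrying a number of *marks*. Start with the single unmarked cell $W_1$. At date $t=0,1,\dots$, discard the histories of length at most $t$ and subdivide the cells according to $w^t$. Marks are inherited.

Then repeat the following operation for as long as possible. Find a cell $G$ with fewer than $k$ marks and a set $A\subseteq G$ such that

$$Q(A)\le Q(G)/2\qquad\text{and}\qquad\operatorname{cost}(A,G)<\varphi R(A).$$

*Cut* $G$ into the two sides $A$ and $G\setminus A$, and give $A$ one more mark. We allow $A=G$, which requires $Q(G)=0$, and we discard empty cells. Each cut adds a mark to some history, so the process ends. The resulting partition is $\mathcal G_t$.

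Let $G_t(w)$ be the cell of $\mathcal G_t$ containing $w$. Call a cell of $\mathcal G_t$ *exhausted* if it has fewer than $k$ marks. Every exhausted cell $G$ satisfies

$$\varphi R(A)\le\operatorname{cost}(A,G)\quad\text{whenever }A\subseteq G\text{ and }Q(A)\le Q(G)/2.\tag{3}$$

Define the quiz by $a_t(w)=G_t(w)\cap W_0$ for $w\in W_1$, and $a_t(w)=\emptyset$ otherwise.

*Step 4: Experts pass the quiz.* A *tracker* is a choice of one side of every cut. By following the observed outcomes and the chosen sides, a tracker names at most one cell of $\mathcal G_t$ at each history of length $t$. Say that it *follows* $w$ if it names $G_t(w)$ at $w^t$ for all $t<|w|$. This happens exactly when it chooses the side containing $w$ at every cut of a cell containing $w$.

An expert who knows $P$ can choose the side of larger $P$-probability at each cut, and answer with the named cell intersected with $W_0$. On average under $\bar\nu$, the mass of histories in $W_1$ that he fails to follow is at most

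$$\sum_{\text{cuts}}\operatorname{cost}(A,G)\le\varphi\sum_{\text{cuts}}R(A)\le\varphi k,$$

because no history receives more than $k$ marks. Using (1),

$$\sum_P\nu(P)\,v(P,a)\ge1-2\sqrt\delta-2\delta-2\varphi k.\tag{4}$$

*Step 5: A bound on the observer's value.* Consider a random tracker that chooses sides independently, with probabilities proportional to $Q$, and arbitrarily when $Q(G)=0$. Let $\pi(w)$ be the probability that it follows $w$, and let

$$B=\{w\in W_1:Q(w)>0,\ \pi(w)>2^{-k}\}.$$

When $Q(w)>0$, each mark contributes a factor of at most $1/2$ to $\pi(w)$. So for $w\in B$, all the cells $G_t(w)$ are exhausted.

Fix a guessing rule, and let $W'$ be the set of $w\in W_0$ with $Q(w)>0$ that it solves. We claim that $\sum_{w\in W'}Q(w)/\pi(w)\le1$.

To see this, let $\pi_G(w)$ be the product of the factors of $\pi(w)$ from the cell $G$ onward. We show by backward induction over the construction that

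$$\sum_{w\in W'\cap G}Q(w)/\pi_G(w)\le Q(G).$$

The inequality is additive when histories are discarded or subdivided by outcomes. At a cut made at date $t$, all elements of $G$ share $w^t$, so the guessing rule gives them the same answer. Elements of $W_0$ on different sides have different correct answers. Hence $W'\cap G$, if nonempty, lies in one side $G'$, where $\pi_G=\pi_{G'}\,Q(G')/Q(G)$. This completes the induction.

The claim gives $Q(W'\setminus B)\le2^{-k}$. Thus

$$v(Q,a)\le\delta+2^{-k}+Q(B).\tag{5}$$

*Step 6: Imitating the simulator.* Let $N$ be the greatest length of a history in $W_1$. For $w\in W_1$, let $\mathcal T_w$ be the finite tree of positions $u$ such that $h(u)$ is a prefix of $w$ and all strict predecessors of $u$ have date below $|w|$ and depth below $N$. Nature has no choice in this tree, so we treat it as binary. Its leaves include $\Gamma_w$.

The law $S_w$ is induced by a rule on $\mathcal T_w$. Call its transition probabilities $s_w(u)$, chosen arbitrarily at nodes of probability zero. The tester and $\sigma_P$ define another rule $K_{P,w}$, and $\|S_w-K_{P,w}\|=d_P(w)$.

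Let $G\in\mathcal G_t$, and let $u$ be a tester's or forecaster's position of depth below $N$ whose history is the common $t$-prefix of $G$. Then $u$ is internal in $\mathcal T_w$ for every $w\in G$. Define $z(u,G)$ as follows. At a tester's position it is the probability specified by the test. At a forecaster's position it is a median of $s_w(u)$ over $w\in G$, with weights $Q(w)$.

Let $Z_w$ be the rule on $\mathcal T_w$ that uses $z(u,G_t(w))$ at each position $u$ of date $t$. Let $\Phi^w$ denote alarm probabilities with reference $Z_w$.

Fix an exhausted cell $G$, a position $u$ as above, and a sign. For $w\in G$ put

$$f(w)=\Phi^w_{u,\pm}(S_w),\qquad f_P=\Phi^w_{u,\pm}(K_{P,w}).$$

The number $f_P$ does not depend on $w\in G$. It involves only $u$ and its predecessors, and $G$ determines the cells at all earlier dates. We claim that

$$\varphi\sum_{w\in G}R(w)f(w)\le\sum_P\bar\nu(P)\sum_{w\in G}P(w)\,|f(w)-f_P|.\tag{6}$$

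At a tester's position $f_P=0$, and (6) holds because $\varphi\le1$. At a forecaster's position, fix $x>0$ and let $A=\{w\in G:f(w)>x\}$. On $A$, the number $s_w(u)$ lies strictly on one side of the median, so $Q(A)\le Q(G)/2$. The set of $w\in G$ at which the statements $f(w)>x$ and $f_P>x$ disagree is either $A$ or $G\setminus A$. By (3), the $\bar\nu$-average of its $P$-probability is at least $\varphi R(A)$. Integrating over $x$ gives (6).

Now sum (6) over dates, exhausted cells, positions and signs. Lemma 1(c), Jensen's inequality and (1) give

$$\varphi\sum_{w\in B}R(w)D(S_w,Z_w)\le11\sum_P\bar\nu(P)\sum_{w\in W_1}P(w)\sqrt{d_P(w)}\le20\,\delta^{1/4}.$$

By Lemma 1(b), Jensen's inequality and $Q\le2R$,

$$\sum_{w\in B}Q(w)\,\|S_w-Z_w\|\le32\,\delta^{1/8}\varphi^{-1/2}.\tag{7}$$

*Step 7: Conclusion.* Let an uninformed forecaster draw the random tracker of Step 5. At position $u$ he uses the probability $z(u,G)$, where $G$ is the cell that the tracker currently names. He plays arbitrarily where this is undefined.

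If the tracker follows $w$, the play in $\mathcal T_w$ has law $Z_w$. So this mixed strategy $\zeta$ satisfies

$$K_\zeta(\Gamma_w)\ge\pi(w)\big(1-\|S_w-Z_w\|\big).$$

Combining this with (2) and (7),

$$Q(B)\le2^{k+1}\delta+32\,\delta^{1/8}\varphi^{-1/2}.$$

Take $\varphi=\delta^{1/12}$ and $k=\lceil\log_2(1/\varphi)\rceil$. The errors in (4) and (5) are then $O(\delta^{1/12}\log(1/\delta))$. Since $\mu$, $W$ and $M$ were chosen before $\nu$, condition 2 follows.

**2 implies 3.** The quizzes with $v(Q_\mu,a)\le\varepsilon$ form a nonempty compact set. Apply Fan's theorem to $\sum_P\nu(P)\int v(P,a)\,d\lambda(a)$, with $\lambda$ ranging over the probability measures on this set and $\nu$ over $\Delta_o(\Lambda)$.

**3 implies 1.** Choose a finite $W_0\subseteq W$ with $Q_\mu(W\setminus W_0)\le\varepsilon$. The test is as follows. The forecaster first names the restriction to $W_0$ of a quiz with $v(Q_\mu,a)\le\varepsilon$. There are finitely many such restrictions. He then gives an answer at every date until the history reaches some $w\in W$. He is accepted if $w\notin W_0$, or if his answers are correct for the named restriction.

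Under $Q_\mu$, every strategy is accepted with probability at most $2\varepsilon$. The same bound therefore holds under some law in the support of $\mu$.

An expert who knows $P$ privately draws $a$ from $\lambda$ and names its restriction. He uses a guessing rule that is optimal on a finite set $W_P\subseteq W$ with $P(W\setminus W_P)\le\varepsilon$. This rule depends on finitely many coordinates of $a$, so no measurability issue arises. With probability at least $1-2\varepsilon$, the history reaches $W$ and all his answers are correct.

The simulator draws $a$ from $\lambda$, waits for $w$, and writes down the restriction together with the correct answers. If both use the same $a$, the two records agree with probability at least $1-2\varepsilon$. So Definition 3 holds with error $2\varepsilon$. ∎

### A.3 Proof of Corollary 1

Take $\mu$, $W$ and $\lambda$ from condition 3 of Theorem 1. Since $|v(P,a)-v(Q_\mu,a)|\le\|P-Q_\mu\|$, we have $\|P-Q_\mu\|\ge1-2\varepsilon$ for all $P\in\Lambda$. Pomatto's Theorem 1 states that $\Lambda$ is testable if and only if priors on $\overline\Lambda$ with this property exist for every $\varepsilon$. This proves the first claim.

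Suppose in addition that $\overline\Lambda$ is convex, so that $Q_\mu\in\overline\Lambda$. We have $Q_\mu(W)\ge1-\varepsilon$. Choose a finite $W'\subseteq W$ with $Q_\mu(W')\ge1-2\varepsilon$, and then $P\in\Lambda$ with $\sum_{w\in W'}|P(w)-Q_\mu(w)|\le\varepsilon$. For $\lambda$-almost every $a$,

$$v(P,a)\le v(Q_\mu,a)+\varepsilon+P(W\setminus W')\le5\varepsilon.$$

This is a contradiction when $\varepsilon<1/6$. ∎

### A.4 Proof of Theorem 2

**Lemma 2** *$\eta(C)=1$ if and only if some face of $\operatorname{co}C$ is split.*

**Proof.** Suppose $F$ is split by $A$, and choose $q\in F$ with $q(A)=1/2$. Every $\rho$ with mean $q$ is supported on $F$. Then $U=\theta(A)$ almost surely equals the indicator of $Y\in A$, so $\eta(\rho)=1$.

Now suppose that no face is split. By compactness, it suffices to bound $\inf_\rho\eta(\rho)$ away from 1 for $q$ near a given $q_0\in\operatorname{co}C$. Let $F$ be the smallest face containing $q_0$. Then $q_0$ is the mean of some $\rho_0$ with support $C\cap F$. Let $X_0$ be the support of $q_0$, and let $C'=\{p\in C:p(X_0)>0\}$.

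We first show that $C-q_0$ lies in the convex cone generated by $C'-q_0$. Otherwise, Farkas' lemma gives an affine function $\ell$ with $\ell(q_0)=0$, $\ell\ge0$ on $C'$, and $b=-\min_C\ell>0$. The affine function $\ell(p)+b\,p(X\setminus X_0)$ is nonnegative on $C$. It vanishes at $q_0$ and at some element of $C\setminus C'$. Its zero set is a face on which $p(X\setminus X_0)$ is 0 for $p\in C'$ and 1 for $p\in C\setminus C'$. This face is split, a contradiction.

A polytope agrees locally with its tangent cone. So for $q\in\operatorname{co}C$ near $q_0$ we have $2q-q_0\in\operatorname{co}C'$. Hence $q$ is the mean of some $\rho\in\Delta(C')$ with $\rho\ge\rho_0/2$. Below, $b_1,b_2,\dots$ are constants that depend only on $C$, $q_0$ and $\rho_0$.

Let $g$ be a probability density with respect to $\rho$, and let $\tau(y)=E[g(\theta)\,|\,Y=y]$. Put $\psi(x,t)=x\log(x/t)-x+t$, which is at least $(\sqrt x-\sqrt t)^2$. Define

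$$\Delta=E[g\log g]-E[\tau\log\tau]=E\,\psi(g(\theta),\tau(Y)).$$

For each $p\in C'$, choose $y_p\in X_0$ with $p(y_p)>0$. Then

$$\sum_p\rho(p)\,\psi(g(p),\tau(y_p))\le b_1\Delta.\tag{8}$$

Join two outcomes in $X_0$ if some $p\in C\cap F$ gives positive probability to both. This graph is connected, because $F$ is not split. Since $\rho\ge\rho_0/2$, the values of $\sqrt\tau$ on $X_0$ differ by at most $b_2\sqrt\Delta$. Also, $\sqrt g$ has norm 1 in $L^2(\rho)$. So (8) and the triangle inequality give

$$\big(\sqrt{\tau(y)}-1\big)^2\le b_3\Delta\quad\text{for all }y\in X_0.\tag{9}$$

On $X_0$ we have $\tau(y)\le1/q(y)\le b_4$. For $t\le b_4$ and all $x\ge0$,

$$\psi(x,1)\le b_5\big[\psi(x,t)+(\sqrt t-1)^2\big].$$

When $x\le(eb_4)^2$, this follows from $\psi(x,1)\le(x-1)^2$ and the triangle inequality for square roots. For larger $x$, it follows from $\psi(x,t)\ge\frac12x\log x\ge\frac12\psi(x,1)$.

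Together with (8) and (9), this gives $E[g\log g]\le b_6\Delta$. Equivalently, $E[\tau\log\tau]\le(1-1/b_6)E[g\log g]$. Apply this to the conditional density of $\theta$ given each value of $U$, and average. We obtain $\eta(\rho)\le1-1/b_6$. ∎

The next construction is also used for Theorem 3. Let $Q=Q_\mu$ with $\mu\in\Delta_o(\Lambda_C)$. Its one-step forecasts $q_h$ may be taken in $\operatorname{co}C$. Given $\eta'>\eta(C)$ and a horizon $N$, choose for each history $h$ shorter than $N$ a distribution $\rho_h$ with mean $q_h$ and $\eta(\rho_h)\le\eta'$.

Draw forecasts $p_h$ from $\rho_h$ independently across histories, and use a fixed element of $C$ afterward. This defines the *product prior* $\nu\in\Delta_o(\Lambda_C)$. The laws $Q_\nu$ and $Q$ agree on the first $N$ periods.

**Proof of Theorem 2.** By Lemma 2, conditions 2 and 3 are equivalent.

*A split face is sufficient.* Let $F$ be split by $A$. Choose $p_0,p_1\in C\cap F$ with $p_i(A)=i$, and let $q=(p_0+p_1)/2$. Faces of a polytope are exposed, so there is $\ell:X\to\mathbb R$ with $E_p\ell=0$ on $F$ and $E_p\ell\ge1$ on $C\setminus F$.

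Let $n=Jm$ and $W=X^n$. Call date $t<n$ *open* if $\sum_{i\le s}\ell(\omega_i)\le n^{2/3}$ for all $s\le t$. Draw $j$ uniformly from $\{0,\dots,J-1\}$. At open dates $t\equiv j\pmod J$, the correct answer is the indicator of $\omega_{t+1}\in A$. At all other dates it is 0.

An expert can answer with certainty whenever his forecast lies in $F$. The expected number of open dates at which it does not is at most

$$E_P\sum_{t\text{ open}}\ell(\omega_{t+1})\le n^{2/3}+\max|\ell|.$$

So he errs with probability at most $(n^{2/3}+\max|\ell|)/J$.

Let $\mu$ be uniform over the product laws with first $n$ factors in $\{p_0,p_1\}$ and later factors $p_0$. Under $Q_\mu$ the first $n$ outcomes are i.i.d. with law $q$. By Kolmogorov's inequality, all dates are open except with probability $O(n^{-1/3})$. Hence $v(Q_\mu,a)\le2^{-m}+O(n^{-1/3})$. Take $m$ large and then $J$ large, and apply Theorem 1.

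*The condition $\eta(C)=1$ is necessary.* Suppose $\eta(C)<\eta'<1$, and let $\gamma=1-\eta'$. If $\eta(\rho)\le\eta'$ and $\rho$ has mean $q$, then

$$\sum_p\rho(p)\operatorname{Var}_p(f)\ge\gamma\operatorname{Var}_q(f)\quad\text{for all }f:X\to\mathbb R.\tag{10}$$

Indeed, take a binary $U$ with $\Pr(U=1|\theta)=(1+sg(\theta))/2$ and let $s\to0$. This gives $\operatorname{Var}E[g(\theta)|Y]\le\eta'\operatorname{Var}g(\theta)$. The adjoint conditional expectation has the same norm on mean-zero functions, so $\operatorname{Var}E[f(Y)|\theta]\le\eta'\operatorname{Var}f(Y)$. This is (10).

Suppose that condition 2 of Theorem 1 holds with $\varepsilon$, $\mu$, $W$ and $M$, and let $Q=Q_\mu$. Taking $\nu=\mu$ shows that $Q(W)\ge1-\varepsilon$. Choose $N$ so that $W$ is reached by date $N$ with $Q$-probability at least $1-2\varepsilon$. Let $\nu$ be the product prior, and let $a$ be the quiz provided for it.

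For any function $f$ of $\omega^N$,

$$\operatorname{Var}_P(f)=\sum_{|h|<N}P(h)\operatorname{Var}_{x\sim p_h}\big(E_P[f|hx]\big),$$

where conditional laws are defined by the forecasting rule. Under $\nu$, the number $P(h)$, the forecast $p_h$ and the vector $(E_P[f|hx])_x$ are independent. The last has mean $(E_Q[f|hx])_x$. Convexity of the variance in its argument and (10) give $E_\nu\operatorname{Var}_P(f)\ge\gamma\operatorname{Var}_Q(f)$. The same argument, started at any history $h$, gives

$$E_\nu\big[P(h)\operatorname{Var}_P(f|h)\big]\ge\gamma\,Q(h)\operatorname{Var}_Q(f|h).\tag{11}$$

Turn $a$ into a quiz $\bar a$ on $X^N$ by using a fixed default answer after $W$ is reached, and throughout histories that do not reach $W$. Experts fail $\bar a$ with $\nu$-average probability at most $3\varepsilon$. Also, $v(Q,a)\ge v(Q,\bar a)-2\varepsilon$.

Write the answers in binary, so that $\bar a$ is a list of yes-or-no questions $i$ with nondecreasing due dates. Let the observer give to each question the answer that is most likely under $Q$, given the history and given that his earlier answers are correct. Let $E_i$ be the event that $i$ is his first mistake. Then $Q(E_i|h)\le1/2$ at each history $h$ where $i$ is due.

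Let $E'_i$ be the event that $i$ is the first question on which expert and observer disagree. When the expert makes no mistake, $E_i$ occurs if and only if $E'_i$ does. Each of the two families is disjoint, so $\sum_i\Pr(E_i\triangle E'_i)\le6\varepsilon$.

The event $E'_i$ is determined by $P$ and the history $h$ at which $i$ is due. Given these, $E_i\triangle E'_i$ has probability at least $\operatorname{Var}_P(1_{E_i}|h)$. By (11), $\Pr(E_i\triangle E'_i)\ge\gamma Q(E_i)/2$. Therefore

$$v(Q,a)\ge1-2\varepsilon-12\varepsilon/\gamma.$$

For small $\varepsilon$, this contradicts $v(Q,a)\le\varepsilon$. ∎

### A.5 Proof of Theorem 3

*Lower bound.* There is nothing to prove if $\kappa=0$, so fix $\eta'$ with $\eta(C)<\eta'<1$. Take a bounded test as in the definition of $\mathcal L(\alpha,\beta)$, with all dates at most $N$. By the minimax theorem for finite games, there is a $\mu\in\Delta_o(\Lambda_C)$ such that every strategy is accepted with probability at most $\beta$ under $Q=Q_\mu$.

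Draw $P$ from the product prior, draw $\omega$ from $P$, and let the forecaster use $\sigma_P$. Let $\theta_t=p_{\omega^t}$ be the forecast in force at date $t$. Let $U_t$ be the sequence of all bits announced at dates up to $t$. Define

$$\mathcal I=\sum_{t<N}I(U_t;\omega_{t+1}\,|\,\omega^t).$$

Let $\sigma^*$ announce each bit with its conditional probability given the current position. By the chain rule, $\mathcal I$ is the relative entropy of the joint law of the record and $\omega^N$ with respect to their law under $(Q,\sigma^*)$. Acceptance has probability at least $1-\alpha$ under the former and at most $\beta$ under the latter. Hence

$$\mathcal I\ge(1-\alpha)\log(1/\beta)-\log2.\tag{12}$$

Given $\omega^t$, the forecast $\theta_t$ has law $\rho_{\omega^t}$, and $\omega_{t+1}$ is independent of $U_t$ given $\theta_t$. So

$$I(U_t;\theta_t|\omega^{t+1})=I(U_t;\theta_t|\omega^t)-I(U_t;\omega_{t+1}|\omega^t)\ge(1/\eta'-1)\,I(U_t;\omega_{t+1}|\omega^t).$$

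The joint law of forecasts and outcomes is $\prod_t\rho_{\omega^t}(\theta_t)\,\theta_t(\omega_{t+1})$. Thus, given $\omega^N$, the forecasts are independent, and the law of $\theta_t$ depends only on $\omega^{t+1}$. Subadditivity of entropy and the fact that conditioning reduces entropy now give

$$I(P;U_N|\omega^N)\ge I(\theta_0,\dots,\theta_{N-1};U_N|\omega^N)\ge\sum_{t<N}I(\theta_t;U_t|\omega^{t+1})\ge(1/\eta'-1)\,\mathcal I.$$

Leakage is at least the left-hand side. Use (12) and let $\eta'\downarrow\eta(C)$.

*Upper bound.* Fix $\kappa'>\kappa$. Choose $q\in\operatorname{co}C$ such that $\eta(\rho)>1/(1+\kappa')$ for every $\rho$ with mean $q$.

A *scheme* consists of a finite set of messages $m$, strictly positive message probabilities $V(m|p)$ for $p\in C$ and $S(m|y)$ for $y\in X$, and a score $s(m,y)$ such that $\sum_yq(y)e^{s(m,y)}\le1$ for every $m$. Its *gain* at $p$ is

$$\sum_{m,y}V(m|p)\,p(y)\left[\kappa's(m,y)-\log\frac{V(m|p)}{S(m|y)}\right].$$

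For every $\rho\in\Delta(C)$, some scheme has positive average gain under $\rho$. There are two cases.

If $\rho$ has mean $q$, choose $U$ with $(1+\kappa')I(U;Y)>I(U;\theta)$. By continuity, its conditional law $V$ may be taken strictly positive. Let $S(m|y)=\Pr(U=m|Y=y)$, or $\Pr(U=m)$ if $q(y)=0$. Let $s(m,y)=\log[S(m|y)/\Pr(U=m)]$. The average gain is $\kappa'I(U;Y)-I(U;\theta|Y)>0$.

If $\rho$ has mean $q'\ne q$, use a single message and the score $\log(1+\ell(y))$. Here $\ell$ is a sufficiently small positive multiple of a function with mean zero under $q$ and positive mean under $q'$.

By compactness of $\Delta(C)$, finitely many schemes suffice. By the minimax theorem, some lottery over them has expected gain at least $\gamma_0>0$ at every $p\in C$. Let $b$ bound their scores in absolute value.

At each date the tester draws a scheme from this lottery, the forecaster sends a message, and the score is added to a running total once the outcome is seen. The test accepts when the total reaches $\log(1/\beta)$. It rejects if this has not happened by date $N$.

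When outcomes are i.i.d. with law $q$, the exponential of the total is a supermartingale under every strategy. So acceptance has probability at most $\beta$. This law is a mixture of laws in $\Lambda_C$, and hence the test is $\beta$-nonmanipulable.

An expert draws his message from $V(\cdot|p)$, where $p$ is his current forecast. The simulator draws schemes as the tester does, and draws each message from $S(\cdot|y)$, where $y$ is the next outcome. Let $T$ be the final date, and let $L_P\ge0$ be the expected relative entropy between the two records under $P$. Summing conditional expected gains up to $T$ gives

$$L_P+\gamma_0E_P[T]\le\kappa'\big(\log(1/\beta)+b\big)\quad\text{for all }P\in\Lambda_C.$$

In particular, $E_P[T]$ is bounded independently of $N$ and $P$. So the probability of rejecting an expert tends to 0 uniformly as $N\to\infty$.

Finally, fix $\alpha'\in(0,\alpha)$. Reject at the outset with probability $\alpha'$, and otherwise run this test. For large $N$, experts are accepted with probability at least $1-\alpha$. Therefore

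$$\mathcal L(\alpha,\beta)\le(1-\alpha')\,\kappa'\big(\log(1/\beta)+b\big).$$

Divide by $\log(1/\beta)$ and let $\beta\to0$. Then let $\alpha'\uparrow\alpha$ and $\kappa'\downarrow\kappa$. ∎

## References

Ahlswede, R., and P. Gács (1976). "Spreading of sets in product spaces and hypercontraction of the Markov operator." *Annals of Probability*, 4(6), 925–939.

Al-Najjar, N., A. Sandroni, R. Smorodinsky and J. Weinstein (2010). "Testing theories with learnable and predictive representations." *Journal of Economic Theory*, 145(6), 2203–2217.

Anantharam, V., A. Gohari, S. Kamath and C. Nair (2013). "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover." arXiv:1304.6133.

Arrow, K. (1962). "Economic welfare and the allocation of resources for invention." In *The Rate and Direction of Inventive Activity*. Princeton.

Canonne, C., S. Polgar, A. V. Singh, A. Thyagarajan and Q. Yang (2026). "Verification of statistical properties: Redefining the possible." arXiv:2611.26951.

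Fan, K. (1953). "Minimax theorems." *Proceedings of the National Academy of Sciences*, 39(1), 42–47.

Foster, D., and R. Vohra (1998). "Asymptotic calibration." *Biometrika*, 85(2), 379–390.

Gács, P., and J. Körner (1973). "Common information is far less than mutual information." *Problems of Control and Information Theory*, 2, 149–162.

Goldreich, O., S. Micali and A. Wigderson (1991). "Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems." *Journal of the ACM*, 38(3).

Goldwasser, S., S. Micali and C. Rackoff (1989). "The knowledge complexity of interactive proof systems." *SIAM Journal on Computing*, 18(1), 186–208.

Hörner, J., and A. Skrzypacz (2016). "Selling information." *Journal of Political Economy*, 124(6), 1515–1562.

Impagliazzo, R., R. Lei, T. Pitassi and J. Sorrell (2022). "Reproducibility in learning." *ACM Symposium on Theory of Computing*.

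Jacod, J., and A. Shiryaev (2003). *Limit Theorems for Stochastic Processes*. Springer.

Kalavasis, A., A. Karbasi, S. Moran and G. Velegkas (2023). "Statistical indistinguishability of learning algorithms." arXiv:2305.14311.

Kannan, R., S. Vempala and A. Vetta (2004). "On clusterings: Good, bad and spectral." *Journal of the ACM*, 51(3), 497–515.

Olszewski, W., and A. Sandroni (2009). "Strategic manipulation of empirical tests." *Mathematics of Operations Research*, 34(1), 57–70.

Parthasarathy, K. R. (1961). "On the category of ergodic measures." *Illinois Journal of Mathematics*, 5(4), 648–656.

Pomatto, L. (2017). "Testable forecasts." Working paper, Caltech, April 6.

Pomatto, L. (2021). "Testable forecasts." *Theoretical Economics*, 16, 129–160.

Sandroni, A. (2003). "The reproducible properties of correct forecasts." *International Journal of Game Theory*, 32(1), 151–159.

Sandroni, A., and E. Shmaya (2014). "A prequential test for exchangeable theories." *Journal of Dynamics and Games*, 1(3), 497–505.

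Shmaya, E. (2008). "Many inspections are manipulable." *Theoretical Economics*, 3(3), 367–382.

Willems, F., and T. Ignatenko (2012). "Authentication based on secret-key generation." *IEEE International Symposium on Information Theory*.

Witsenhausen, H. (1975). "On sequences of pairs of dependent random variables." *SIAM Journal on Applied Mathematics*, 28(1), 100–113.
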